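# Small Discriminators Make Wasserstein GANs Minimax Optimal, and Exact Ones Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Wasserstein GANs when the target is the image of a $k$-dimensional latent variable under an arbitrary $\alpha$-smooth map into $\mathbb R^d$. The map may fold, cross itself or lose rank. We prove that a GAN with a ReLU generator and a Lipschitz ReLU discriminator, fitted to the raw sample, attains the minimax rate $n^{-\alpha/(2\alpha+k-2)}\vee n^{-1/2}$ up to a factor polynomial in $d$ and $\log n$. In this generality the rate was known only for discriminators defined through abstract transport potentials. We also prove that the discriminator has to be restricted: for $k\ge3$, a GAN that minimizes the exact Wasserstein distance cannot beat the rate $n^{-1/k}$ of the empirical distribution, whatever its generator class. The main tool is a new approximation theorem. A ReLU network of size nearly linear in $N$ detects the Wasserstein distance between any two mixtures of $N$ polynomial patches.

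**Keywords:** generative adversarial networks, restricted approximability, minimax rate, singular distributions, subanalytic functions

## 1 Introduction

A generative adversarial network (GAN; Goodfellow et al., 2014; Arjovsky et al., 2017) estimates a distribution $\mu$ on $\mathbb R^d$ by the law $g_\#\nu$ of $g(Z)$, where $Z\sim\nu$ is a latent variable. Given the empirical distribution $\widehat\mu_n$ of $n$ independent observations, it solves

$$\min_{g\in\mathcal G}d_{\mathcal F}(\widehat\mu_n,g_\#\nu),\qquad d_{\mathcal F}(\mu,\gamma):=\sup_{f\in\mathcal F}\int f\,d\mu-\int f\,d\gamma .$$

If the discriminator class $\mathcal F$ consists of all 1-Lipschitz functions, then $d_{\mathcal F}$ is the Wasserstein distance $\mathcal W_1$, and we speak of the *exact* Wasserstein GAN. In applications, both $\mathcal F$ and $\mathcal G$ are neural networks.

Huang et al. (2022) gave an error analysis of the network version. Their discriminator is large enough to approximate every test function, and their generator is large enough to reproduce the sample. The GAN then inherits the rate of $\widehat\mu_n$, which is about $n^{-1/k}$ on a $k$-dimensional support. They also suggest that smoothness of the target cannot be exploited unless $\widehat\mu_n$ is regularized first. This leaves a basic question: can a GAN made of networks do better than returning its training set, and can it be optimal?

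The natural setting is the one that motivates GANs, namely $\mu=g_\#\nu$ for an unknown smooth $g$. Chae (2022) obtained faster rates there, and Stéphanovitch et al. (2024, Theorem 4.1) obtained the minimax rate. Both take for $\mathcal F$ the optimal transport potentials between pairs of generators. The guarantees for network discriminators need much more structure. Bai et al. (2019) assume invertible or injective generators. Stéphanovitch et al. (2024, Theorem 5.8) assume that $g$ is an embedding with reach and differential bounded below. Chae (2022, Section 3) leaves two questions open:

1. Can network discriminators achieve the fast rates for general smooth generators?
2. Is the exact Wasserstein GAN a good estimator when the generator class is suitably small?

### 1.1 Contributions

For Hölder generators, we answer the first question positively and the second negatively.

- **Network GANs are minimax optimal** (Theorem 3). Up to a factor $(d\log n)^C$, their error is $n^{-\alpha/(2\alpha+k-2)}\vee n^{-1/2}$. No injectivity, rank, reach or density condition is imposed. Up to the same factor, both networks have at most $n^{k/(2\alpha+k-2)}$ weights.
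- **The exact Wasserstein GAN is not** (Theorem 4). For $k\ge3$ and every generator class, its worst-case error is at least of order $n^{-1/k}$. This holds already on a one-parameter family of quadratic generators.
- **Nearly linear discriminators suffice** (Theorem 10). On mixtures of $N$ polynomial patches, Lipschitz networks with about $N$ weights give a distance equivalent to $\mathcal W_1$, up to a factor polynomial in $d$ and logarithmic in the accuracy. Proposition 14 shows that this size is essentially necessary.

Thus replacing $\mathcal W_1$ by a network distance, usually regarded as a source of error, improves the rate by a power of $n$.

### 1.2 Preliminaries and Notation

The source $\nu$ is uniform on $[0,1]^k$. We write $\sigma(f)=\int f\,d\sigma$ and $x_+=x\vee0$. Constants $c,C$, and those hidden in $\lesssim$, depend only on $k$, $\alpha$ and the parameters $s,R,q$ below. They never depend on $d$ or $n$.

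Let $\mathrm{Lip}(B)$ be the set of 1-Lipschitz functions on Euclidean $\mathbb R^d$ that are bounded by $B$. For $S\ge d\vee2$, let $\mathcal{NN}(L,S)$ be the set of ReLU networks $\mathbb R^d\to\mathbb R$ of depth at most $L$ and width at most $S$, with at most $S$ nonzero weights and biases, all in $[-2,2]$.

**Definition 1 (Smooth generative model).** Write $\alpha=j+\beta$ with $j\in\mathbb N_0$ and $\beta\in(0,1]$. The class $\mathcal H^\alpha$ consists of the functions on $[0,1]^k$ whose derivatives of order at most $j$ are bounded by 1, and whose derivatives of order $j$ are $\beta$-Hölder with constant 1. For $\alpha\ge1$, put

$$\mathcal P^\alpha:=\{g_\#\nu:g\in(\mathcal H^\alpha)^d\},\qquad \epsilon_n:=n^{-\alpha/(2\alpha+k-2)}\vee n^{-1/2}.$$

**Definition 2 (Patches).** Fix integers $s,R\ge1$. Let $\mathcal Q$ be the set of polynomials on $[0,1]^k$ of degree at most $s$ whose coefficients have $\ell_1$-norm at most $R$. A *patch* is a signed measure $P_\#(w\,d\nu)$ with $P\in\mathcal Q^d$ and $w\in\mathcal Q$. Let $\mathcal M_N$ be the set of sums $\sum_{i=1}^Na_i\tau_i$ of patches with $\sum_i|a_i|\le1$.

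Elements of $\mathcal M_N$ are supported on $\Omega:=[-R,R]^d$ and have total variation at most $R$. For a signed measure $\sigma$ on $\Omega$, define

$$\|\sigma\|:=\sup_{f\in\mathrm{Lip}(R\sqrt d)}\sigma(f),\qquad e_N(\sigma):=\inf_{\tau\in\mathcal M_N}\|\sigma-\tau\|.$$

For probability measures on $\Omega$ we have $\|\mu-\gamma\|=\mathcal W_1(\mu,\gamma)$. Counting sparsity patterns and rounding weights (Schmidt-Hieber, 2020, Lemma 5, after rescaling) gives the covering bound

$$\log\mathcal N\big(\delta,\mathcal{NN}(L,S),L^\infty(\Omega)\big)\lesssim SL\log(S/\delta),\qquad 0<\delta\le1.\tag{1}$$

### 1.3 Outline

Section 2 states the two main theorems and derives them from an error decomposition and several intermediate results. Section 3 treats densities and mixtures, and gives lower bounds. Section 4 compares the results with earlier work. Section 5 contains the remaining proofs.

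## 2 Error Analysis of Wasserstein GANs

Let $\widehat\nu_m$ be the empirical distribution of $m$ independent latent samples. We denote by $g_n^*$ any element of $\mathcal G$ that minimizes $d_{\mathcal F}(\widehat\mu_n,g_\#\nu)$ up to an optimization error $\epsilon_{opt}\ge0$. We define $g^*_{n,m}$ in the same way, with $\widehat\nu_m$ in place of $\nu$.

### 2.1 Convergence Rates of GAN Estimators

**Theorem 3.** *Let $k\ge1$ and $\alpha\ge1$. For $d\ge1$ and $n\ge3$, put $N=\lceil\epsilon_n^{-1/\alpha}\rceil^k$ and $\Lambda=d\log n$. There are a class $\mathcal G$ of ReLU generators with $O(N(d+\log n))$ weights and a discriminator class*

$$\mathcal F=\mathcal{NN}(L,S)\cap\mathrm{Lip}(1),\qquad L\lesssim\Lambda^C,\quad S\lesssim N\Lambda^C,$$

*such that, for every distribution $\mu$ on $\mathbb R^d$ with finite mean,*

$$\mathbb E\,\mathcal W_1\big(\mu,(g_n^*)_\#\nu\big)\lesssim\Lambda^C\Big(\epsilon_n+\inf_{\mu'\in\mathcal P^\alpha}\mathcal W_1(\mu,\mu')+\epsilon_{opt}\Big).$$

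*If $m\ge n^2$, the same bound holds for $g^*_{n,m}$.*

For the second theorem, let $d\ge k+1$ and $t\in[0,1]$. Let $\mu_t$ be the image of $\nu$ under

$$z\mapsto\tfrac18\,(u^2,z_2,\dots,z_k,tu,0,\dots,0),\qquad u=2z_1-1.$$

These distributions belong to $\mathcal P^\alpha$ for every $\alpha\ge1$.

**Theorem 4.** *Let $k\ge3$ and $d\ge k+1$. There are $c_0,n_0>0$, depending only on $k$, such that the following holds for $n\ge n_0$. Let $\mathcal G$ be any generator class, possibly depending on $n$ but not on the data. If $\widehat g\in\mathcal G$ minimizes $\mathcal W_1(\widehat\mu_n,g_\#\nu)$ up to an error $c_0n^{-1/k}$, then*

$$\sup_{t\in[0,1]}\mathbb E_{\mu_t}\mathcal W_1(\mu_t,\widehat g_\#\nu)\ge c_0n^{-1/k}.$$

**Remark 5.** The rate $\epsilon_n$ is minimax optimal on $\mathcal P^\alpha$ (Proposition 14). It is polynomially faster than $n^{-1/k}$ when $\alpha>1$ and $k\ge3$. Theorem 4 is also sharp in $n$: with $\mathcal G=(\mathcal H^\alpha)^d$, the triangle inequality bounds the error of an exact minimizer by $2\mathcal W_1(\mu,\widehat\mu_n)$, whose mean is $O(\sqrt d\,n^{-1/k})$.

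**Remark 6.** Theorem 3 allows noisy data. If $X=g(Z)+\xi$ with $g\in(\mathcal H^\alpha)^d$, the infimum in the bound is at most $\mathbb E\|\xi\|_2$.

**Remark 7.** The Lipschitz constraint need not be enforced during training. Section 5.4 exhibits an architecture that is 1-Lipschitz for all values of its trainable weights and for which Theorem 3 still holds.

### 2.2 Error Decomposition

We do not ask $\mathcal F$ to approximate Lipschitz functions. We only ask that, for some $K\ge1$ and $\eta\ge0$,

$$\|\tau-\tau'\|\le K\,d_{\mathcal F}(\tau,\tau')+\eta\qquad\text{for all }\tau,\tau'\in\mathcal M_N.\tag{2}$$

This is a form of the *restricted approximability* of Bai et al. (2019).

**Lemma 8.** *Suppose that $\mathcal F=-\mathcal F\subseteq\mathrm{Lip}(1)$ satisfies (2), and that all generators take values in $\Omega$. For every probability measure $\mu'$ on $\Omega$,*

$$\mathcal W_1\big(\mu',(g_n^*)_\#\nu\big)\le\eta+4K\Big(\epsilon_{opt}+\inf_{g\in\mathcal G}\mathcal W_1(\mu',g_\#\nu)+\sup_{g\in\mathcal G}e_N(g_\#\nu)+d_{\mathcal F}(\mu',\widehat\mu_n)\Big).$$

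*For $g^*_{n,m}$, add $d_{\mathcal F\circ\mathcal G}(\nu,\widehat\nu_m)$ inside the parentheses.*

#### 2.2.1 Bounding Generator Approximation Error

Take $s=\lceil\alpha\rceil$ and $R=3^k$. Divide $[0,1]^k$ into $N=h^{-k}$ cubes $Q$ of side $h$, and let $u_Q:Q\to[0,1]^k$ be the local coordinates.

For each $Q$ and each multi-index $\beta$ with $|\beta|\le s$, there is a ReLU network $\psi_{Q,\beta}$ with $O(\log n)$ weights that takes values in $[0,1]$, vanishes off the interior of $Q$, and satisfies

$$\int_Q|\psi_{Q,\beta}-u_Q^\beta|\,d\nu\lesssim h^k/n.\tag{3}$$

To construct it, approximate the monomial within $1/n$ (Yarotsky, 2017) and clip the result to $[0,1]$. Then take the minimum with $n\big(\min_i\min\{u_{Q,i},1-u_{Q,i}\}\big)_+$. Our generator class is

$$\mathcal G=\Big\{\sum_{Q,\beta}c_{Q,\beta}\psi_{Q,\beta}\ :\ c_{Q,\beta}\in\mathbb R^d,\ \sum_\beta|c_{Q,\beta,i}|\le R\text{ for all }Q,i\Big\}.\tag{4}$$

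**Lemma 9.** *Every $g\in\mathcal G$ takes values in $\Omega$ and satisfies $e_N(g_\#\nu)\lesssim\sqrt d/n$. Every $\mu'\in\mathcal P^\alpha$ satisfies $\inf_{g\in\mathcal G}\mathcal W_1(\mu',g_\#\nu)\lesssim\sqrt d\,(h^\alpha+1/n)$.*

#### 2.2.2 Bounding Discriminator Approximation Error

The next theorem is the main technical result.

**Theorem 10.** *Let $d,N\ge1$ and $0<\epsilon\le1/3$. There are*

$$L\lesssim\big(d\log(N/\epsilon)\big)^C,\qquad S\lesssim N\big(d\log(N/\epsilon)\big)^C,$$

*such that $\mathcal F=\mathcal{NN}(L,S)\cap\mathrm{Lip}(1)$ satisfies (2) with $K\lesssim d^{3/2}\log(d/\epsilon)$ and $\eta\lesssim\epsilon$.*

The size is polylogarithmic in $1/\epsilon$. By comparison, describing a general Lipschitz function within $\epsilon$, even on a $k$-dimensional set, takes about $\epsilon^{-k}$ bits.

The proof has three steps. First, the distance is detected by a sum of signed bumps on a single grid. Second, although the grid has far more than $N$ cells, the sign on each cell is determined by a sum of $N$ volumes of semialgebraic sets. Third, each volume can be computed to $b$ bits by a circuit of size polynomial in $b$ and $d$, however degenerate the patch is. The network therefore computes the signs instead of storing them.

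#### 2.2.3 Bounding Statistical Error

**Lemma 11.** *Let $\mu$ be supported on $\mathcal X\subseteq\Omega$. Suppose that for each $j\ge0$, the set $\mathcal X$ contains an $A2^{-j}$-net with at most $2^{jk}$ points. If $\mathcal F\subseteq\mathrm{Lip}(1)$ and $\log\mathcal N(1/n,\mathcal F,L^\infty(\Omega))\le H$ with $H\ge2$, then*

$$\mathbb E\,d_{\mathcal F}(\mu,\widehat\mu_n)\lesssim\frac{A\,H^{(1/2-1/k)_+}\log H}{\sqrt n}+\frac1n.$$

### 2.3 Proof of Theorem 3

Take $\mathcal G$ from (4), and take $\mathcal F$ from Theorem 10 with $\epsilon=1/n$. Since $N\lesssim n$, the sizes are as claimed and $K\lesssim\Lambda^C$. By (1), we may use $H\lesssim N\Lambda^C$ in Lemma 11.

Fix $\mu'\in\mathcal P^\alpha$. Its generator is $\sqrt{kd}$-Lipschitz, so the images of the centers of dyadic cubes are nets as in Lemma 11, with $A=k\sqrt d$. Couple each observation optimally with a draw from $\mu'$, and let $\widehat\mu_n'$ be the empirical distribution of these draws. Then $\mathbb E\,d_{\mathcal F}(\widehat\mu_n',\widehat\mu_n)\le\mathcal W_1(\mu,\mu')$, and hence

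$$\mathbb E\,d_{\mathcal F}(\mu',\widehat\mu_n)\lesssim\Lambda^CN^{(1/2-1/k)_+}n^{-1/2}+\mathcal W_1(\mu,\mu').$$

Our choice of $N$ gives $h^\alpha\le\epsilon_n$ and $N^{(1/2-1/k)_+}n^{-1/2}\lesssim\epsilon_n$. Apply Lemmas 8 and 9, pass from $\mu'$ to $\mu$ by the triangle inequality, and take the infimum over $\mu'$. This proves the bound for $g_n^*$.

Rounding the $O(Nd)$ coefficients in (4) shows that $\mathcal F\circ\mathcal G$ has a uniform $2/n$-cover of log-cardinality $O(N\Lambda^C)$. Its members are bounded by 1, so Hoeffding's maximal inequality gives

$$\mathbb E\,d_{\mathcal F\circ\mathcal G}(\nu,\widehat\nu_m)\lesssim\sqrt{N\Lambda^C/m}+1/n\lesssim\Lambda^Cn^{-1/2}$$

for $m\ge n^2$. This proves the bound for $g_{n,m}^*$. ∎

### 2.4 Proof of Theorem 4

For small $t$, the distribution $\mu_t$ consists of two nearby sheets. The exact Wasserstein criterion prefers to push them together.

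**Lemma 12.** *Let $k\ge3$ and $\ell=n^{-1/k}$. There is $c_1>0$ such that, for all large $n$, some deterministic $t,t'\in[0,1]$ have the following property. With probability at least $1/2$ over a sample from $\mu_t$,*

$$\mathcal W_1(\widehat\mu_n,\mu_{t'})\le\mathcal W_1(\widehat\mu_n,\mu_t)-c_1\ell.$$

Put $c_0=c_1/4$. If $\inf_{g\in\mathcal G}\mathcal W_1(\mu_{t'},g_\#\nu)\ge c_0\ell$, then the risk at $\mu_{t'}$ is at least $c_0\ell$. Otherwise, on the event in Lemma 12,

$$\mathcal W_1(\widehat\mu_n,\widehat g_\#\nu)\le\mathcal W_1(\widehat\mu_n,\mu_{t'})+2c_0\ell\le\mathcal W_1(\widehat\mu_n,\mu_t)-2c_0\ell.$$

The triangle inequality then gives $\mathcal W_1(\mu_t,\widehat g_\#\nu)\ge2c_0\ell$. So the risk at $\mu_t$ is at least $c_0\ell$. ∎

## 3 Extensions of the Main Theorem

### 3.1 Learning Distributions with Densities

For $\alpha>1$ and $q\in\mathbb N$, let $\mathcal P^\alpha_q$ consist of the probability measures

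$$\sum_{l=1}^q(g_l)_\#(p_l\,d\nu),\qquad g_l\in(\mathcal H^\alpha)^d,\quad p_l\ge0,\quad p_l/q\in\mathcal H^{\alpha-1}.$$

By a partition of unity, these models include smooth densities on compact smooth manifolds in $[-1,1]^d$. They also include densities on finite unions of such manifolds, which may intersect. The densities may vanish.

**Theorem 13.** *Let $\mathcal G$ be any class of maps into $[-1,1]^d$ such that $\{g_\#\nu:g\in\mathcal G\}$ is within Hausdorff distance $\epsilon_n$ of $\mathcal P^\alpha_q$ in $\mathcal W_1$. With a discriminator class of the form and size given in Theorem 3, the bound for $g_n^*$ holds with $\mathcal P_q^\alpha$ in place of $\mathcal P^\alpha$.*

*Proof.* Fix $\mu'\in\mathcal P_q^\alpha$. On each cube $Q$, let $p_{l,Q}$ be the $L^2(Q)$-projection of $p_l$ onto the polynomials of degree at most $s=\lceil\alpha\rceil$. Then $|p_l-p_{l,Q}|\lesssim h^{\alpha-1}$ on $Q$, and the difference has integral zero. For a 1-Lipschitz $f$, the oscillation of $f\circ g_l$ on $Q$ is $O(\sqrt d\,h)$. Therefore

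$$\Big|\int_Q(f\circ g_l)(p_l-p_{l,Q})\,d\nu\Big|\lesssim\sqrt d\,h^{\alpha+k}.$$

Replacing $g_l$ by its Taylor polynomial on $Q$ adds an error of the same order. In local coordinates all these polynomials have bounded coefficients. Hence $e_{qN}(\mu')\lesssim\sqrt d\,h^\alpha$ for a large enough constant $R$, and so $\sup_{g\in\mathcal G}e_{qN}(g_\#\nu)\lesssim\sqrt d\,\epsilon_n$. Lemma 11 applies with $A\lesssim\sqrt d$. Now repeat Section 2.3 with $qN$ patches. ∎

ReLU classes satisfying the hypothesis exist, because ReLU images of $\nu$ are $\mathcal W_1$-dense among distributions on a cube (Yang et al., 2022). They are less explicit than (4).

Taking $k=d$ and $g_1$ the identity gives the rate $n^{-(a+1)/(2a+d)}\vee n^{-1/2}$, up to logarithms, for $a$-Hölder densities. This is the minimax rate (Liang, 2021; Niles-Weed and Berthet, 2022), and it is reached without regularizing $\widehat\mu_n$.

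### 3.2 Lower Bounds on the Rate and the Discriminator Size

Part (a) below is known (Chae, 2022; Tang and Yang, 2023). We include the short argument for completeness.

**Proposition 14.** *(a) If $d\ge k$, every estimator has worst-case expected $\mathcal W_1$-error at least $c\epsilon_n$ on $\mathcal P^\alpha$.*

*(b) Let $d\ge k+1$, let $N$ be the $k$th power of a positive integer, and let $\mathcal F\subseteq\mathcal{NN}(L,S)\cap\mathrm{Lip}(1)$. There are $\mu,\mu'\in\mathcal P^\alpha$ with*

$$\mathcal W_1(\mu,\mu')\gtrsim N^{-\alpha/k},\qquad d_{\mathcal F}(\mu,\mu')\lesssim N^{-\alpha/k}\sqrt{SL\log(SN)/N}.$$

*Proof.* Fix a smooth nonzero $\psi\ge0$ with compact support in $(0,1)^k$. For signs $\omega=(\omega_Q)$, put $G_\omega=ch^\alpha\sum_Q\omega_Q\,\psi\circ u_Q$ with $c$ small. Unused output coordinates are set to zero.

(a) The map $z\mapsto z+G_\omega(z)e_1$ is a diffeomorphism of each cube $Q$, and half of it has coordinates in $\mathcal H^\alpha$. Its image density is $1+O(ch^{\alpha-1})$. So flipping one sign changes the law by $O(c^2h^{2\alpha-2+k})$ in squared Hellinger distance.

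Let $\varphi$ be Lipschitz, zero on the boundary of $[0,1]^k$, and equal to $u_1$ on the support of $\psi$. The test functions $\sum_Q\pm h\,\varphi\circ u_Q$ show that $\mathcal W_1$ is at least of order $ch^{\alpha+k}$ times the Hamming distance. Assouad's lemma with $h\asymp n^{-1/(2\alpha+k-2)}$ gives the first term of $\epsilon_n$. Taking $h=1$ and $c\asymp n^{-1/2}$ gives the second.

(b) Let $\mu_\omega$ be the law of $(Z,G_\omega(Z))$, and draw $\omega,\omega'$ independently and uniformly. For each $f\in\mathcal F$, the difference $\mu_\omega(f)-\mu_{\omega'}(f)$ is a sum of $N$ independent centered terms of size $O(h^\alpha/N)$. Hoeffding's inequality and (1), with $\delta=h^\alpha/\sqrt N$, give the stated bound on $d_{\mathcal F}$ with probability at least $2/3$.

With probability at least $1/2$, the signs differ on at least half of the cubes. The $O(1)$-Lipschitz function $|x_{k+1}-G_\omega(x_1,\dots,x_k)|$ then shows that $\mathcal W_1\gtrsim h^\alpha$. The two events intersect. ∎

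By (b), a Lipschitz network class of polylogarithmic depth that detects $\mathcal W_1$ on $\mathcal P^\alpha$ up to logarithmic factors, at accuracy $c\epsilon_n$, needs $N$ weights up to logarithmic factors.

## 4 Discussion and Related Works

Arora et al. (2017) observed that network distances generalize well but may be too weak to compare distributions. Bai et al. (2019) proposed restricted approximability as a remedy, and their discriminators invert the generator to evaluate a density. Theorem 10 needs no inverse. It integrates over the whole preimage of a grid cell. The price is a constant and an exponent that depend on the latent dimension. Some price is expected, since Chen et al. (2022) show under a cryptographic assumption that generators of growing latent dimension can fool all small discriminators.

The rate in Theorem 3 is due to Stéphanovitch et al. (2024), building on the pairwise discriminators of Chae (2022). So is the idea behind Lemma 11, which combines the Lipschitz property with the entropy of the discriminator class. What is new is that ReLU discriminators attain this rate without geometric assumptions, and with polynomial dependence on $d$.

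Other minimax estimators for singular distributions assume a regular manifold (Divol, 2022; Tang and Yang, 2023; Stéphanovitch, 2025). Schreuder et al. (2021) allow general smooth generators and obtain the rate $n^{-1/k}$ for the exact criterion. Theorem 4 shows that this rate cannot be improved.

Stanczuk et al. (2021) argued that Wasserstein GANs succeed because they approximate the Wasserstein distance poorly. Bias of empirical Wasserstein criteria was also noted by Bellemare et al. (2017) and, for Gaussian models with quadratic cost, by Feizi et al. (2020). Theorems 3 and 4 turn this view into a separation of rates that holds against every generator class.

Our use of shifted grids follows Indyk and Thaper (2003), and the folding network follows Telgarsky (2016). The volume computation rests on structure theorems from subanalytic geometry, stated in Section 5.3. We are not aware of an earlier use of these theorems to construct discriminators.

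Several limitations remain. We do not bound $\epsilon_{opt}$, and we do not claim that training takes polynomial time. The constants in Theorem 10 are not explicit, and the discriminators are sparse rather than fully connected. The generator class must be close to $\mathcal M_N$, as (4) is, so Theorem 3 does not cover all deep generators of comparable size.

## 5 Proofs of Technical Lemmas

### 5.1 Error Decomposition

*Proof of Lemma 8.* Let $\gamma=(g^*_n)_\#\nu$. Put $I=\inf_g\mathcal W_1(\mu',g_\#\nu)$ and $E=\sup_ge_N(g_\#\nu)$, so that $e_N(\gamma)\le E$ and $e_N(\mu')\le I+E$. Approximate both measures in $\mathcal M_N$ and apply (2). Since $d_{\mathcal F}$ is dominated by $\|\cdot\|$,

$$\mathcal W_1(\mu',\gamma)\le\eta+K\,d_{\mathcal F}(\mu',\gamma)+(K+1)(I+2E).$$

The triangle inequality and the definition of $g_n^*$ give $d_{\mathcal F}(\mu',\gamma)\le2d_{\mathcal F}(\mu',\widehat\mu_n)+I+\epsilon_{opt}$. This proves the first claim.

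Replacing $\nu$ by $\widehat\nu_m$ changes the objective by at most $d_{\mathcal F\circ\mathcal G}(\nu,\widehat\nu_m)$, uniformly in $g$. This adds at most twice that amount to $\epsilon_{opt}$ in the last inequality. ∎

### 5.2 Bounding Generator Approximation Error

*Proof of Lemma 9.* At any latent point, only the features of one cube are nonzero. So $g$ takes values in $\Omega$. By (3), $g$ is within $O(\sqrt d/n)$ in $L^1(\nu)$ of the map that equals $\sum_\beta c_{Q,\beta}u_Q^\beta$ on each $Q$. The law of this map is an average of $N$ patches with $w=1$.

Now let $g'\in(\mathcal H^\alpha)^d$, and expand it to order $\lceil\alpha\rceil-1$ at the lower corner of each $Q$. In local coordinates, the coefficients of each component have $\ell_1$-norm at most $\sum_\beta1/\beta!\le e^k\le R$. The remainder is $O(\sqrt d\,h^\alpha)$. Using these coefficients in (4) proves the second claim. ∎

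### 5.3 Computing Volumes with Small Circuits

A *restricted analytic function* agrees on $[-1,1]^j$ with a function that is analytic near that cube, and is zero elsewhere. A set or function is *globally subanalytic* if it is first-order definable from the ordered real field and the restricted analytic functions. Semialgebraic sets are examples.

A *term* is a finite expression built from variables, real constants, $+$, $-$, $\times$, reciprocals, integer roots and restricted analytic functions. By convention, $1/0$ and roots of negative numbers are zero. A function is *constructible* if it is a polynomial in globally subanalytic functions and logarithms of positive globally subanalytic functions. We use three published facts.

- **(F1)** If $F(\theta,y)$ is constructible and is integrable in $y$ for every $\theta$, then $\theta\mapsto\int F(\theta,y)\,dy$ is constructible (Cluckers and Miller, 2011, Theorem 1.3, extending Comte et al., 2000).
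- **(F2)** Every globally subanalytic function is given by terms on finitely many pieces. Each piece is a Boolean combination of sign conditions on terms (Denef and van den Dries, 1988; van den Dries et al., 1994, Corollary 2.15).
- **(F3)** A globally subanalytic function of one variable has a convergent Puiseux expansion at $0^+$, with finitely many negative powers (van den Dries, 1986).

Our Boolean circuits may contain hard-wired constants.

**Lemma 15.** *Fix a constructible function $V$ on a compact box $\Theta$. For every integer $b\ge2$, there are a set $E_b\subseteq\Theta$ of volume at most $2^{-b}$ and a Boolean circuit of size polynomial in $b$ with the following property. For every $\theta\notin E_b$, the circuit computes $V(\theta)$ within $2^{-b}$ from the first $O(b)$ binary digits of $\theta$.*

*Proof.* Apply (F2) to the finitely many globally subanalytic functions that occur in $V$. Let $\mathcal T$ be the finite list of all resulting terms and their subterms, including those in the sign conditions. Add $1\pm t$ to the list for every argument $t$ of a restricted analytic function. Define

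$$B_\delta=\{\theta\in\Theta:\ 0<|t(\theta)|<\delta\ \text{ or }\ |t(\theta)|>1/\delta\ \text{ for some }t\in\mathcal T\}.$$

These sets decrease to the empty set as $\delta\downarrow0$, so $\operatorname{vol}(B_\delta)\to0$. They form a globally subanalytic family. By (F1) and (F3), for small $\delta$ their volume is a polynomial in $\log\delta$ whose coefficients are Puiseux series. It is therefore either zero or asymptotic to $c\,\delta^a|\log\delta|^j$ with $j\ge0$. Convergence to zero forces $a>0$. Hence we can choose $\delta=2^{-O(b)}$ so that $E_b:=B_\delta$ has volume at most $2^{-b}$.

For $\theta\notin E_b$, every term is either zero or has modulus in $[\delta,1/\delta]$. An approximation within $\delta/4$ thus determines its sign, including whether it vanishes. Evaluate the terms from the inside out. The signs decide the exceptional cases of reciprocals and roots, and whether the arguments of a restricted analytic function lie in its cube. When they do, project the approximate arguments onto the cube. The signs also select the correct pieces in (F2).

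Every remaining operation, including the final logarithms and products, amplifies errors by at most $\delta^{-O(1)}$. The number of operations is fixed. A working precision of $O(b)$ bits is therefore enough.

At this precision, arithmetic, roots and logarithms have circuits of polynomial size. A function analytic near a cube is approximated there within $2^{-b'}$ by a polynomial of degree $O(b')$ with coefficients of size $2^{O(b')}$, namely its truncated Chebyshev series. We take $b'=O(b)$ and hard-wire the rounded coefficients. ∎

For the volumes that we need, the exceptional set can be removed. Let $\Phi(u)$ be the vector of nonconstant monomials of degree at most $s$. Let $\lambda$ be the law of $(\Phi(u),t_1,t_2)$, where $(u,t_1,t_2)$ is uniform on $[0,1]^{k+2}$. It is a measure on $[0,1]^D$, where $D$ depends only on $k$ and $s$.

**Lemma 16.** *For every $b\ge2$, there is a Boolean circuit of size at most $Cb^C$ that takes any system of rational linear inequalities in $\mathbb R^D$ of total bit length at most $b$, and returns the $\lambda$-measure of its solution set within $2^{-b}$.*

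*Proof.* The multivariate Remez inequality (Brudnyi and Ganzburg, 1973) states that a nonzero polynomial $\pi$ of degree at most $s$ on a unit cube satisfies $\operatorname{vol}\{|\pi|\le\delta\}\lesssim(\delta/\|\pi\|_\infty)^{1/s}$. An affine function on $\mathbb R^D$ with unit gradient pulls back to a polynomial in $(u,t_1,t_2)$ with $\|\pi\|_\infty\ge c$. Hence the $\delta$-neighborhood of any hyperplane has $\lambda$-measure $O(\delta^{1/s})$. In particular, hyperplanes are null.

Intersect the solution set with $[0,1]^D$. Since $D$ is fixed, this polytope can be triangulated in polynomial time, by enumerating its faces and taking the barycentric subdivision. Polynomial-time algorithms have circuits of polynomial size. It thus suffices to compute, to $O(b)$ bits,

$$V(\theta)=\lambda\big(\operatorname{conv}(\theta_0,\dots,\theta_D)\big),\qquad\theta\in[0,1]^M,\quad M=D(D+1).$$

By (F1), $V$ is constructible on $\Theta=[0,2]^M$. If the vertices move by at most $\delta$, the symmetric difference of the two simplices lies within $\delta$ of at most $2D+2$ hyperplanes. So $V$ is Hölder continuous with exponent $1/s$.

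Take an integer $a=O(b)$ so large that moving each coordinate of $\theta$ by $2^{-a}$ changes $V$ by less than half of the required accuracy. Apply Lemma 15 with precision $b'=aM+1$. The cubes $\theta'+[0,2^{-a})^M$, for $\theta'\in2^{-a}\mathbb Z^M\cap[0,1]^M$, are disjoint. Consequently, the shifts $\zeta\in[0,2^{-a})^M$ for which some $\theta'+\zeta$ lies in $E_{b'}$ have total volume at most $2^{-b'}<2^{-aM}$.

Choose any other $\zeta$ and hard-wire its leading digits. The circuit rounds $\theta$ down to a grid point $\theta'$ and evaluates $V(\theta'+\zeta)$. ∎

### 5.4 Bounding Discriminator Approximation Error

For $0<r\le1$, define

$$\chi^r(x)=\Big(\min_{i\le d}\min\{x_i,r-x_i\}-\frac r{8d}\Big)_+ .$$

This function is 1-Lipschitz, is at most $1/2$, and is supported inside $[0,r]^d$. It is at least $r/(8d)$ on a fraction $(1-\frac1{2d})^d\ge\frac12$ of that cube. Thus

$$\int\chi^r\ge r^{d+1}/(16d).\tag{5}$$

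Given $r$ and a shift $v$, write $\chi_z(x)=\chi^r(x-v-rz)$ for $z\in\mathbb Z^d$.

**Lemma 17.** *For every finite signed measure $\sigma$ on $\Omega$ and every $J\in\mathbb N$, there are $r\in\{1,\frac12,\dots,2^{-J}\}$ and $v\in[0,r)^d$ such that*

$$\|\sigma\|\le32Rd^{3/2}(J+1)\sum_z|\sigma(\chi_z)|+\sqrt d\,2^{-J}|\sigma|(\Omega).$$

*Proof.* Let $r_j=2^{-j}$, and let $\kappa_j$ be the probability density proportional to $\chi^{r_j}$. Put

$$T_j=\int\Big|\int\kappa_j(x-y)\,d\sigma(x)\Big|\,dy.$$

Then $|\sigma(\kappa_j*\phi)|\le\|\phi\|_\infty T_j$ for bounded $\phi$. Set $K_j=\kappa_j*\dots*\kappa_J$. Every $f\in\mathrm{Lip}(R\sqrt d)$ satisfies

$$f=K_0*f+\sum_{j=1}^JK_j*(f-\kappa_{j-1}*f)+(f-\kappa_J*f).$$

Since $\|f-\kappa_j*f\|_\infty\le\sqrt d\,r_j$, it follows that

$$\|\sigma\|\le2R\sqrt d\sum_{j=0}^Jr_jT_j+\sqrt d\,r_J|\sigma|(\Omega).$$

Choose $j$ to maximize $r_jT_j$ and take $r=r_j$. The average of $\sum_z|\sigma(\chi_z)|$ over $v\in[0,r)^d$ equals $r^{-d}T_j\int\chi^r$. By (5), this is at least $rT_j/(16d)$. Some $v$ attains at least the average. ∎

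*Proof of Theorem 10.* Let $\sigma=\tau-\tau'=\sum_{i=1}^{2N}a_i(P_i)_\#(w_i\,d\nu)$. Take $J=\lceil\log_2(d/\epsilon)\rceil$, choose $r,v$ by Lemma 17, and set $K=32Rd^{3/2}(J+1)$.

**Step 1: Computing the signs.** Each coordinate of $P_i(u)$ is an affine function of $\Phi(u)$, and so is $w_i(u)$. Hence $\chi_z(P_i(u))=(\min_{l\le2d}A_l(\Phi(u)))_+$ for affine functions $A_l$ determined by $z,r,v$ and $P_i$. It follows that

$$\int(\chi_z\circ P_i)\,(\pm w_i)_+\,d\nu=R\,\lambda\{t_1\le A_l\text{ for all }l,\ Rt_2\le\pm w_i\}.\tag{6}$$

Round $v$, the $a_i$ and the coefficients of $P_i,w_i$ toward zero to $b$ binary places. This changes $\sigma(\chi_z)$ by $O(N2^{-b})$. Hard-wire the rounded values. Given the digits of $z$, form the $4N$ systems in (6), apply Lemma 16 to them in parallel, and add the weighted results along a binary tree. This circuit has size $O(N(db)^C)$ and depth $O((db)^C)$, provided that $b\ge J+\log_2N$. It returns a number $c_z$ with $|c_z-\sigma(\chi_z)|\lesssim N2^{-b}$.

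At most $(2R/r+2)^d$ cells meet $\Omega$. We can therefore choose $b=O(d\log(dN/\epsilon))$ so that the errors over these cells sum to at most $\epsilon/(2K)$. Let $s_z=1$ if $c_z\ge0$, and $s_z=-1$ otherwise. Then $f_0=\sum_zs_z\chi_z$ satisfies

$$\sigma(f_0)\ge\sum_z|\sigma(\chi_z)|-\epsilon/K.$$

By Lemma 17, and because $|\sigma|(\Omega)\le2R$,

$$\|\sigma\|\le K\sigma(f_0)+(2R+1)\epsilon.\tag{7}$$

**Step 2: Locating the cell.** The network first clips $x$ to $\Omega$. It then forms $y_i=(x_i-v_i+R+1)/r$, which lies in $[0,2^p)$ for some $p=O(J)$. The folds $y\mapsto|y-2^l|$, for $l=p-1,\dots,0$, preserve the distance to $\mathbb Z$ and end in $[0,1]$. So a ReLU network computes exactly

$$\chi(x):=\sum_z\chi_z(x)=r\Big(\min_i\operatorname{dist}(y_i,\mathbb Z)-\frac1{8d}\Big)_+.$$

In parallel, for $l=p-1,\dots,0$, it computes a digit $\beta_l=\min\{1,8d(y-2^l)_+\}$ and replaces $y$ by $y-2^l\beta_l$, starting from $y=y_i$. These values always lie in $[0,1]$. Whenever $\chi(x)>0$, they are exactly the binary digits of $\lfloor y_i\rfloor$, and so they encode the cell index $z$.

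**Step 3: Assembling the network.** Feed the digits into the circuit from Step 1, written with NAND gates. The ReLU expression $1-(a+a'-1)_+$ implements such a gate and maps $[0,1]^2$ into $[0,1]$. We obtain an output $t(x)\in[0,1]$ that equals $(1+s_z)/2$ whenever $\chi_z(x)>0$. Set

$$f(x)=2\min\{\chi(x),t(x)\}-\chi(x).\tag{8}$$

Then $f=f_0$ on $\Omega$, including where $\chi=0$. The function $f_0$ is 1-Lipschitz on each cell and vanishes on cell boundaries, so it is 1-Lipschitz. Clipping is also 1-Lipschitz. Hence $f\in\mathrm{Lip}(1)$.

Constants larger than 2 are produced by repeated doubling, at the cost of $O(J)$ layers each. Carrying intermediate values between layers multiplies the size by at most a constant times the depth. So $f\in\mathcal{NN}(L,S)$, with $L$ and $S$ as stated and independent of $\sigma$. Inequality (7) now gives (2). ∎

To justify Remark 7, replace the Boolean circuit by an arbitrary trainable ReLU network on the digits, of the same size and depth, with output clipped to $[0,1]$. Its output is constant on each set $\{\chi_z>0\}$. On each cell, (8) is then a 1-Lipschitz function of $\chi$ that vanishes at $\chi=0$. So (8) lies in $\mathrm{Lip}(1)$ for all weights, all shifts $v$ and all the dyadic scales $r$. These networks and their negatives include the discriminators just constructed and obey (1), which is all that Section 2.3 uses.

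### 5.5 Bounding Statistical Error

*Proof of Lemma 11.* Let $J=\lceil k^{-1}\log_2H\rceil$. Let $\pi_J(x)$ be a point of the $J$th net nearest to $x$. For $j<J$, let $\pi_j(x)$ be a point of the $j$th net nearest to $\pi_{j+1}(x)$. Then

$$f=f\circ\pi_0+\sum_{j=1}^J(f\circ\pi_j-f\circ\pi_{j-1})+(f-f\circ\pi_J).$$

The first term is constant. The $j$th summand depends only on $\pi_j(x)$ and is bounded by $A2^{1-j}$. By the Cauchy–Schwarz inequality, its contribution to the expected supremum is at most

$$A2^{1-j}\sum_y\mathbb E\,|(\widehat\mu_n-\mu)(\pi_j=y)|\le A2^{1-j}\sqrt{2^{jk}/n}.$$

The last term is bounded by $A2^{-J}$. Hoeffding's maximal inequality, applied to a cover of $\mathcal F$, bounds its contribution by $O(A2^{-J}\sqrt{H/n}+1/n)$. Summing these bounds proves the lemma. ∎

### 5.6 Bias of the Exact Wasserstein Criterion

*Proof of Lemma 12.* We drop the factor $1/8$ and the zero coordinates. Let $t=a\ell$, where the constant $a\in(0,1)$ is chosen below. A point of $\mu_t$ has the form $Y=(\xi,tu)$, with $\xi=(u^2,z_2,\dots,z_k)$. The density of $\xi$ on $[0,1]^k$ is $1/(2|u|)$. Given $\xi$, the sign of $u$ is uniform. Write the observations as $X_i=(\xi_i,tu_i)$.

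**Step 1: Three properties of the sample.** The measure $\mu_t$ is an $O(1)$-Lipschitz image of $\nu$, so $\mathbb E\,\mathcal W_1(\mu_t,\widehat\mu_n)\lesssim\ell$ (Dudley, 1969). For fixed $\xi$ we have $\mathbb P(|\xi_i-\xi|\le\rho)\lesssim\rho^k/|u|$, and hence

$$\mathbb E\max_i|\xi-\xi_i|^{-1}\le\int_0^\infty\min\{1,Cn\rho^k/|u|\}\,\frac{d\rho}{\rho^2}\lesssim\frac{|u|^{-1/k}}{\ell}.$$

The right side is integrable in $u$. By Markov's inequality, there is $C_1\ge1$, independent of $a$, such that each of the following holds with probability at least $5/6$:

$$\mathcal W_1(\mu_t,\widehat\mu_n)\le C_1\ell,\qquad\mathbb E_\xi\max_i|\xi-\xi_i|^{-1}\le C_1/\ell.\tag{9}$$

Put $T=16C_1$, and define

$$\Psi_a(v)=\sup_{b\in\mathbb R}\operatorname{vol}\big\{y\in\mathbb R^k:|y|\le T,\ |y-v|\le T,\ \big||y|-|y-v|-b\big|\le6a\big\}.$$

For $v\ne0$, all level sets of $y\mapsto|y|-|y-v|$ are null, so $\Psi_a(v)\to0$ as $a\to0$. Also, $\Psi_a$ is uniformly bounded and vanishes for $|v|>2T$. Thus $\int\Psi_a\to0$. Consider

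$$U=\ell^k\sum_{i\ne j}\Psi_a\big((\xi_j-\xi_i)/\ell\big)\,1\{u_j^2\ge1/8\}.$$

The density of $\xi_j$ is at most $\sqrt2$ where $u_j^2\ge1/8$. Since $n\ell^k=1$, we get $\mathbb EU\le\sqrt2\int\Psi_a$. Fix $a$ so small that $U\le1/8$ with probability at least $5/6$.

With probability at least $1/2$, both (9) and $U\le1/8$ hold. Fix such a sample, and assume that $n$ is so large that $T\ell\le1/64$.

**Step 2: Much mass crosses between the sheets.** Let $(Y,X_I)$ be an optimal coupling of $\mu_t$ and $\widehat\mu_n$, and put $\rho=|Y-X_I|$. By Kantorovich duality, some 1-Lipschitz $f$ satisfies $f(Y)=f(X_I)+\rho$ almost surely.

We realize the coupling as follows. Draw $\xi$ and set $Y_\pm=(\xi,\pm t|u|)$. Draw indices $I_\pm$ from the conditional laws of $I$ given $Y=Y_\pm$. Finally, choose one of the two signs uniformly. Put $\rho_\pm=|Y_\pm-X_{I_\pm}|$. By (9), the probability that $\rho_+\vee\rho_->T\ell$ is at most $2C_1/T=1/8$.

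Suppose that $|u|\ge1/2$, that $\rho_\pm\le T\ell$, and that $I_+=i\ne j=I_-$. We have $|f(Y_+)-f(Y_-)|\le2t$, and deleting the last coordinate changes each distance by at most $2t$. Therefore

$$\big||\xi-\xi_i|-|\xi-\xi_j|+f(X_i)-f(X_j)\big|\le6a\ell.$$

Moreover, $\xi$ is within $T\ell$ of both $\xi_i$ and $\xi_j$, and $u_j^2\ge1/8$. The set of all such $\xi$ has volume at most $U$. The density of $\xi$ is at most 1 when $|u|\ge1/2$, so this case has probability at most $1/8$.

Since $\mathbb P(|u|\ge1/2)=1/2$, with probability at least $1/4$ we have $|u|\ge1/2$, $\rho_\pm\le T\ell$ and $I_+=I_-$. In that case, one of the two signs gives $uu_I\le0$. Hence

$$\mathbb P\big(|u|\ge1/2,\ uu_I\le0,\ \rho\le T\ell\big)\ge1/8.\tag{10}$$

**Step 3: Flattening lowers the cost.** On the event in (10), $u(u-u_I)/\rho\ge1/(4T\ell)$. In all cases, $u(u-u_I)\ge-|u^2-u_I^2|\ge-\rho$. Therefore

$$\mathbb E\,\frac{u(u-u_I)}\rho\ge\frac1{32T\ell}-1\ge\frac1{64T\ell}.$$

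For $\theta\in(0,1)$, let $t'=(1-\theta)t$. The point $Y'=(\xi,t'u)$ has law $\mu_{t'}$. By concavity of the square root,

$$|Y'-X_I|\le\rho-\theta t^2\,\frac{u(u-u_I)}\rho+\frac{\theta^2t^2}{2\rho}.$$

By (9), $\mathbb E\rho^{-1}\le C_1/\ell$. Taking expectations gives

$$\mathcal W_1(\mu_{t'},\widehat\mu_n)\le\mathcal W_1(\mu_t,\widehat\mu_n)-\theta a^2\ell\Big(\frac1{64T}-\frac{\theta C_1}2\Big).$$

Choose $\theta=1/(64TC_1)$. The cost then falls by at least $\theta a^2\ell/(128T)$, and neither $t$ nor $t'$ depends on the sample. ∎
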